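# Policy Optimization for Markovian Jump Linear Quadratic Control: A Short Proof of Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jansch-Porto, Hu and Dullerud proved that gradient descent, the Gauss–Newton method and the natural policy gradient method converge linearly to the optimal controller of a Markovian jump linear system from every mean-square stabilizing initial gain. We give a short, self-contained proof with the same hypotheses, explicit step sizes and rates. The idea is to apply the cost difference identity to a pair of gains in both orders. This yields the smoothness inequality, with the original constant, for any two gains in a sublevel set, even if the segment between them contains unstable gains. The gradient formula and the stability of the iterates then take a few lines each. No second derivative is needed.

## I. Introduction

Policy gradient methods tune a controller by descending its closed-loop cost, and linear quadratic control is the standard setting for analyzing them. For the linear quadratic regulator (LQR), the cost is nonconvex in the feedback gain, yet gradient descent finds the optimum at a linear rate [3]–[6].

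Jansch-Porto, Hu and Dullerud [1], [2] extended this theory to Markovian jump linear systems (MJLS), whose matrices switch according to a Markov chain. Their main result, Theorem 1 of [1], gives linear convergence of gradient descent for every step size $\eta\le 1/L$, where $L$ is explicit in the problem data and the initial cost. Most of the proof goes into showing that such a step keeps the system stable and lowers the cost enough. The constant $L$ is obtained as a bound on the Hessian over a sublevel set. It can therefore be used only after the whole segment between two iterates is shown to lie in that nonconvex set.

This paper compares the two endpoints directly. Lemma 2 shows that the cost $C$ satisfies
$$\big|C(K')-C(K)-\langle\nabla C(K),K'-K\rangle\big|\le \tfrac L2\|K'-K\|_F^2$$
for **all** pairs in the sublevel set, with exactly the constant of [1]. That paper leaves open the possibility that the upper bound fails for some pairs. The stronger statement is also easier to prove. Its hypothesis is symmetric in $K$ and $K'$, so a one-sided matrix inequality suffices, and the awkward term in that inequality can be dropped because of its sign. The effect on the proof is as follows.

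| Step in [1] | Replacement |
|---|---|
| Hessian formula and Hessian bounds (Lemma 2, Appendices A and B) | One identity used in both orders (Lemma 2) |
| Implicit function theorem and total derivatives (Lemma 1) | A corollary of the inequality above (Lemma 3) |
| Blow-up of the cost at the stability boundary (Lemma 3) | The cost is a sum of nonnegative polynomials (Proposition 1) |
| Induction over small substeps in an enlarged sublevel set (Lemma 4) | One application of the inequality above (Lemma 4) |

We also prove Theorems 2 and 3 of [1], which concern the other two methods. All citations are for attribution, and no proof below depends on them.

## II. Background and Problem Formulation

### A. Notation

We identify a tuple of matrices $V=(V_1,\dots,V_{N_s})$ with the block diagonal matrix $\operatorname{diag}(V_1,\dots,V_{N_s})$. Products, transposes, traces and the semidefinite order then have their usual meanings. We write $\langle V,W\rangle=\operatorname{tr}(V^TW)$. The spectral norm $\|V\|$ and the Frobenius norm $\|V\|_F$ are the norms called $\|V\|_{\max}$ and $\|V\|_2$ in [1].

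### B. Markovian Jump Linear Quadratic Control

Let $\omega(t)$ be a Markov chain on $\{1,\dots,N_s\}$ with transition probabilities $p_{ij}$ and initial distribution $\pi$, independent of the random initial state $x_0$. A gain $K=(K_1,\dots,K_{N_s})$ determines the closed loop
$$x_{t+1}=A_{\omega(t)}x_t+B_{\omega(t)}u_t,\qquad u_t=-K_{\omega(t)}x_t,$$
and the possibly infinite cost
$$C(K)=\mathbb E\sum_{t\ge0}\big(x_t^TQ_{\omega(t)}x_t+u_t^TR_{\omega(t)}u_t\big).$$
As in [1], we assume that the three numbers
$$q=\lambda_{\min}(Q),\qquad r=\lambda_{\min}(R),\qquad \mu=\big(\min_i\pi_i\big)\,\lambda_{\min}\big(\mathbb E[x_0x_0^T]\big)$$
are positive.

For a symmetric tuple $V$, define
$$\Gamma=A-BK,\qquad \mathcal E(V)_i=\sum_jp_{ij}V_j,\qquad \mathcal L(V)=\Gamma^T\mathcal E(V)\Gamma .$$
The maps $\mathcal E$ and $\mathcal L$ are linear and preserve the semidefinite order, and $\|\mathcal E(V)\|\le\|V\|$.

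Let $X(t)_i=\mathbb E[x_tx_t^T\mathbf 1_{\omega(t)=i}]$, so that $X(0)\succeq\mu I$. Conditioning on the history up to time $t$ gives
$$\langle V,X(t+1)\rangle=\langle\mathcal L(V),X(t)\rangle, \tag{1}$$
and therefore
$$C(K)=\sum_{t\ge0}\big\langle\mathcal L^t(Q+K^TRK),X(0)\big\rangle. \tag{2}$$

The gain $K$ is *mean-square stabilizing* if $\mathbb E\|x_t\|^2\to0$ from every initial state and mode, that is, if $\mathcal L^t(I)\to0$. Let $\mathbb K$ be the set of such gains, which we assume to be nonempty.

### C. Earlier Convergence Proofs

For LQR, Fazel et al. [3] control a gradient step through perturbation bounds on the state covariance. Perturbation arguments are applied to model-free MJLS control in [7]. Bu et al. [4] develop the approach through coercivity and Hessian bounds, which [1] follows.

The shortest version of that approach known to us is [6, Theorem 1]. It requires coercivity, twice continuous differentiability and the substep induction. It also takes its smoothness constant from compactness, so the explicit step size of [1] still needs the Hessian estimates. Coercivity and smoothness remain the basis of recent extensions such as [8]. Convex lifting [9] gives another route to gradient dominance, which is the easy part here.

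Several ingredients below are borrowed.

- Proposition 1 consists of standard facts [1], [11].
- The identity in Lemma 1 goes back to policy iteration [12]. Its use for cost differences and gradient dominance is from [3], and from [1], [2] for MJLS. Deriving a linear rate from gradient dominance is due to Polyak [13].
- Estimate (9) is a finite-difference counterpart of a derivative bound in [1, Appendix B]. An exact expansion similar to (11) appears for observer-based control in [10].
- Continuity arguments along the gradient ray appear in [4], [5].
- Lemma 5 merges the two Lyapunov arguments of [1], [2], and we claim no novelty for it.

Our contribution is the symmetric proof of Lemma 2, with no condition on the segment, and the resulting route to Theorem 1.

### D. Problem Setup: Policy Optimization for MJLS

The problem is to minimize $C$ over $\mathbb K$. For finite $\alpha$, write $\mathbb K_\alpha=\{K:C(K)\le\alpha\}$.

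**Proposition 1.**

1. *A gain $K$ lies in $\mathbb K$ if and only if $C(K)<\infty$. Every $\mathbb K_\alpha$ is closed in the space of all gains.*
2. *For $K\in\mathbb K$, the operator $\mathcal S=\sum_{t\ge0}\mathcal L^t=(\mathrm{id}-\mathcal L)^{-1}$ is well defined on symmetric tuples and preserves order. With $P=\mathcal S(Q+K^TRK)$ and $X=\sum_{t\ge0}X(t)$,*
$$\langle\mathcal S(V),X(0)\rangle=\langle V,X\rangle,\qquad C(K)=\langle P,X(0)\rangle, \tag{3}$$
$$X\succeq\mu I,\qquad \|P\|\le \frac{C(K)}{\mu},\qquad \operatorname{tr}(\Gamma X\Gamma^T)\le\operatorname{tr}X\le \frac{C(K)}{q}. \tag{4}$$

*Proof.* By (2), $C(K)\ge q\mu\sum_t\operatorname{tr}\mathcal L^t(I)$, so a gain of finite cost is stabilizing. Conversely, let $K\in\mathbb K$. Since $-\|V\|I\preceq V\preceq\|V\|I$, we have $\mathcal L^t(V)\to0$ for every symmetric $V$. Thus $\mathcal L$ has spectral radius below one on symmetric tuples, the series $\mathcal S$ converges, and $C(K)<\infty$.

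Each term of (2) is a nonnegative polynomial in $K$. Hence $\mathbb K_\alpha$ is the intersection of the closed sets on which the partial sums are at most $\alpha$.

Equations (1) and (2) give (3). The bounds (4) follow from $X\succeq X(0)\succeq\mu I$ and
$$C(K)\ge\mu\operatorname{tr}P,\qquad C(K)=\langle Q+K^TRK,X\rangle\ge q\operatorname{tr}X,\qquad \operatorname{tr}(\Gamma X\Gamma^T)=\operatorname{tr}X-\operatorname{tr}X(0).$$
The last equality is (1) with $V=I$, summed over $t$. ∎

The first term of (2) is at least $\mu r\|K\|_F^2$, so the sublevel sets are also bounded and $C$ has a minimizer $K^*$.

For $K\in\mathbb K$, put
$$\Psi=R+B^T\mathcal E(P)B,\qquad G=RK-B^T\mathcal E(P)\Gamma .$$
The tuple $G$ is called $L^K$ in [1]. Throughout, the symbols $\Gamma,\mathcal L,\mathcal S,P,X,\Psi,G$ belong to $K$. Their primed versions belong to $K'$, and their starred versions to $K^*$.

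To a level $\alpha\ge C(K^*)$ we attach the constants
$$\nu=\frac\alpha\mu,\qquad \psi=\|R\|+\|B\|^2\nu,\qquad \xi=\frac{\nu+\psi}{q}-1,\qquad L=2\big(\psi+2\|B\|\xi\nu\big)\frac\alpha q. \tag{5}$$
These $\xi$ and $L$ equal those in [1, Lemma 3, Statement 5]. On $\mathbb K_\alpha$, (4) gives $qI\preceq P\preceq\nu I$ and $rI\preceq\Psi\preceq\psi I$. In particular, $\xi>0$.

## III. Optimization Landscape and Cost Properties

All the properties we need come from one identity.

**Lemma 1 (Cost difference).** *Let $K\in\mathbb K$, let $K'=K-\Delta$ be any gain, and set*
$$D=\Delta^TG+G^T\Delta-\Delta^T\Psi\Delta .$$
*Then*
$$P-\mathcal L'(P)=Q+K'^TRK'+D. \tag{6}$$
*Moreover:*

1. *If $D\succeq-Q/2$, then $C(K')\le2C(K)$, and so $K'\in\mathbb K$.*
2. *If $K'\in\mathbb K$, then*
$$P-P'=\mathcal S'(D),\qquad C(K)-C(K')=\langle D,X'\rangle. \tag{7}$$

*Proof.* Substituting $K'=K-\Delta$ and $\Gamma'=\Gamma+B\Delta$ gives
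$$Q+K'^TRK'+\mathcal L'(P)=Q+K^TRK+\mathcal L(P)-D=P-D,$$
which is (6).

If $D\succeq-Q/2$, then $Q+K'^TRK'\preceq2\big(P-\mathcal L'(P)\big)$. Apply $(\mathcal L')^t$ and sum over $t<T$. The right side telescopes to at most $2P$, so Statement 1 follows from (2) and (3).

For Statement 2, apply $\mathcal S'$ to (6), and then pair with $X(0)$ using (3). ∎

We now use (7) in both orders.

**Lemma 2 (Smoothness for all pairs).** *Let $K,K'\in\mathbb K_\alpha$ and $\Delta=K-K'$. Then*
$$\big|C(K')-C(K)+\langle\Delta,2GX\rangle\big|\le\frac L2\|\Delta\|_F^2. \tag{8}$$

*Proof.* We first show that
$$\|P-P'\|\le\xi\nu\|\Delta\|. \tag{9}$$
By (6), $D\preceq P-Q$ for every perturbation of $K$, stabilizing or not. For a perturbation $U$ with $\|U\|=1$, this gives
$$U^TG+G^TU\preceq P-Q+U^T\Psi U\preceq(\nu-q+\psi)I=\xi qI\preceq\xi Q.$$
The left side is linear in $U$. For our $\Delta$, we therefore have
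$$D\preceq\Delta^TG+G^T\Delta\preceq\xi\|\Delta\|\,Q.$$
Apply $\mathcal S'$, and use (7) and $\mathcal S'(Q)\preceq P'\preceq\nu I$, to get
$$P-P'\preceq\xi\nu\|\Delta\|\,I. \tag{10}$$
Exchanging $K$ and $K'$ gives the same bound for $P'-P$. This proves (9).

Next, the cost formula in (7) with $K$ and $K'$ exchanged reads
$$C(K')-C(K)=-\langle\Delta,(2G'+\Psi'\Delta)X\rangle .$$
By definition,
$$G'=R(K-\Delta)-B^T\mathcal E(P')(\Gamma+B\Delta)=G-\Psi'\Delta+B^T\mathcal E(P-P')\Gamma .$$
Substitution gives the exact remainder
$$C(K')-C(K)+\langle\Delta,2GX\rangle=\langle\Delta,\Psi'\Delta X\rangle-2\langle B\Delta,\mathcal E(P-P')\Gamma X\rangle. \tag{11}$$
By (4), $\|X\|\le\alpha/q$ and $\|\Gamma X\|_F^2\le\|X\|\operatorname{tr}(\Gamma X\Gamma^T)\le(\alpha/q)^2$. By Cauchy–Schwarz and (9), the right side of (11) has absolute value at most
$$\big(\psi+2\|B\|\xi\nu\big)\frac\alpha q\,\|\Delta\|_F^2=\frac L2\|\Delta\|_F^2. \qquad ∎$$

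Nothing has been differentiated so far. The gradient can now be read off from (8).

**Lemma 3 (Gradient and gradient dominance).** *The set $\mathbb K$ is open, and $C$ is differentiable on it with $\nabla C(K)=2GX$. For every $K\in\mathbb K$,*
$$\frac{C(K)-C(K^*)}{\|X^*\|}\le\operatorname{tr}(G^T\Psi^{-1}G)\le\frac{\|G\|_F^2}{r}\le\frac{\|\nabla C(K)\|_F^2}{4\mu^2r}, \tag{12}$$
$$\mu r\,\|K-K^*\|_F^2\le C(K)-C(K^*). \tag{13}$$

*Proof.* Since $D\to0$ as $\Delta\to0$, Statement 1 of Lemma 1 places a neighborhood of $K$ inside $\mathbb K_{2C(K)}$. Inequality (8) at that level shows that $C$ is differentiable at $K$ with gradient $2GX$.

Completing the square gives
$$D=G^T\Psi^{-1}G-(\Delta-\Psi^{-1}G)^T\Psi(\Delta-\Psi^{-1}G)\preceq G^T\Psi^{-1}G .$$
Taking $K'=K^*$ in (7) proves the first inequality of (12). The other two follow from $\Psi\succeq rI$ and $X\succeq\mu I$.

Finally, $\nabla C(K^*)=0$ and $X^*\succ0$ force $G^*=0$. Applying (7) to the pair $(K^*,K)$ gives
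$$C(K)-C(K^*)=\langle(K-K^*)^T\Psi^*(K-K^*),X\rangle,$$
which implies (13). ∎

The equation $G^*=0$ identifies $K^*$ as the gain given by the coupled Riccati equations. By (13), it is the only minimizer, and each cost bound below also gives linear convergence of the gains to $K^*$.

## IV. Algorithms and Convergence

### A. Policy Gradient Method

Gradient descent is the iteration $K^{n+1}=K^n-\eta\nabla C(K^n)$. Because Lemma 2 involves only two endpoints, we can go straight to the *last* point of the step at which the cost has not increased.

**Lemma 4.** *If $K\in\mathbb K_\alpha$ and $0<\eta\le1/L$, then*
$$C\big(K-\eta\nabla C(K)\big)\le C(K)-\frac\eta2\|\nabla C(K)\|_F^2 .$$
*In particular, the new gain lies in $\mathbb K_\alpha$.*

*Proof.* We may assume that $g=\|\nabla C(K)\|_F^2$ is positive. Let $\varphi(s)=C(K-s\nabla C(K))$. By Proposition 1, the set $\{s\in[0,\eta]:\varphi(s)\le\varphi(0)\}$ is closed, so it has a largest element $\tau$. Since $\varphi'(0)=-g<0$, we have $\tau>0$.

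Both $K$ and $K-\tau\nabla C(K)$ lie in $\mathbb K_\alpha$, so (8) gives
$$\varphi(\tau)\le\varphi(0)-\tau g+\frac L2\tau^2g\le\varphi(0)-\frac\tau2g<\varphi(0).$$
By Lemma 3, $\varphi$ is finite and continuous near $\tau$. If $\tau<\eta$, the strict inequality would contradict the maximality of $\tau$. Hence $\tau=\eta$. ∎

**Theorem 1** ([1, Theorem 1]). *Let $K^0\in\mathbb K$, and define $L$ by (5) with $\alpha=C(K^0)$. If $0<\eta\le1/L$, then every gradient descent iterate lies in $\mathbb K$, and*
$$C(K^n)-C(K^*)\le\left(1-\frac{2\mu^2r}{\|X^*\|}\,\eta\right)^{n}\big(C(K^0)-C(K^*)\big).$$

*Proof.* By Lemma 4, all iterates lie in $\mathbb K_\alpha$. By Lemma 4 and (12),
$$C(K^n)-C(K^{n+1})\ge\frac\eta2\|\nabla C(K^n)\|_F^2\ge\frac{2\mu^2r\eta}{\|X^*\|}\big(C(K^n)-C(K^*)\big).$$
The coefficient on the right is at most one, since $\|X^*\|\ge\mu$ and $L\ge2\psi\alpha/q\ge2r\mu$. The claim follows by induction. ∎

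### B. Gauss–Newton Method

The Gauss–Newton update is $K'=K-2\eta\Psi^{-1}G$. The next lemma covers both this update and the natural gradient update.

**Lemma 5.** *Let $K\in\mathbb K$ and $\eta>0$, and let $M\succ0$ be a tuple with $2\eta\Psi\preceq M^{-1}$. Then $K'=K-2\eta MG$ lies in $\mathbb K$, and*
$$C(K)-C(K')\ge2\eta\mu\operatorname{tr}(G^TMG).$$

*Proof.* Here
$$D=4\eta\,G^TMG-4\eta^2\,G^TM\Psi MG\succeq2\eta\,G^TMG\succeq0 .$$
Apply both statements of Lemma 1, and use $X'\succeq\mu I$. ∎

**Theorem 2** ([1, Theorem 2]). *If $K^0\in\mathbb K$ and $0<\eta\le1/2$, then every Gauss–Newton iterate lies in $\mathbb K$, and*
$$C(K^n)-C(K^*)\le\left(1-\frac{2\mu}{\|X^*\|}\,\eta\right)^{n}\big(C(K^0)-C(K^*)\big).$$

*Proof.* At each step, apply Lemma 5 with $M=\Psi^{-1}$, followed by the first inequality of (12). ∎

### C. Natural Policy Gradient Method

The natural gradient update is $K'=K-\eta\nabla C(K)X^{-1}=K-2\eta G$.

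**Theorem 3** ([1, Theorem 3]). *If $K^0\in\mathbb K$ and $0<\eta\le\frac12\big(\|R\|+\|B\|^2C(K^0)/\mu\big)^{-1}$, then every natural gradient iterate lies in $\mathbb K$, and*
$$C(K^n)-C(K^*)\le\left(1-\frac{2\mu r}{\|X^*\|}\,\eta\right)^{n}\big(C(K^0)-C(K^*)\big).$$

*Proof.* Take $\alpha=C(K^0)$. The hypothesis says that $2\eta\psi\le1$, so $2\eta\Psi\preceq I$ on $\mathbb K_\alpha$. By Lemma 5 with $M=I$, each step stays in $\mathbb K_\alpha$ and lowers the cost by at least $2\eta\mu\|G\|_F^2$. Now use (12). ∎

## V. Examples

The following single-mode examples can be checked by hand. The proofs above do not use them.

**A segment that leaves the stabilizing set.** Let $A=0$ and $B=Q=R=X(0)=I_2$. The gain $K=\begin{pmatrix}0&4\\0&0\end{pmatrix}$ and its transpose are nilpotent, and each has cost $34$. Their midpoint has eigenvalues $\pm2$ and infinite cost. Lemma 2 applies to this pair with $\alpha=34$, although no Hessian bound can be integrated along the segment.

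**The order of the step size.** Let $0<a<1$, $A=aI_2$, $R=1$, $K^0=0$, and
$$B=\begin{pmatrix}1\\0\end{pmatrix},\qquad Q=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad X(0)=\begin{pmatrix}1&-1\\-1&2\end{pmatrix}.$$
With $s=(1-a^2)^{-1}$, we have
$$P=sQ,\qquad X=sX(0),\qquad \alpha=C(K^0)=7s,\qquad \nabla C(K^0)=2as^2\,(1,\,-3).$$
After one gradient step, the closed loop has the eigenvalue $a(1+2\eta s^2)$. Stability is therefore lost once
$$\eta\ge\frac1{2a(1+a)s^3},$$
a threshold of order $\alpha^{-3}$ as $a\to1$. The constant $L$ is a cubic polynomial in $\alpha$ whose coefficients do not depend on $a$. Thus the order of the step size $1/L$ in the initial cost cannot be improved in general.

## VI. Conclusion and Future Work

The three convergence theorems of [1] for discrete iterations follow, with their original constants, from the single identity (6). Using it in both orders gives smoothness for every pair of gains in a sublevel set. That inequality supplies the gradient formula, the stability of a gradient step and the decrease of the cost.

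The proof uses $Q\succ0$ in (10) and $X(0)\succ0$ in (4). A natural next question is whether an equally short argument gives explicit step sizes when these are weakened to observability and controllability assumptions.
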